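# Cutoff and a Phase Transition for Two-Community Gossip Dynamics with Strong, Opposed Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long gossip opinion dynamics takes to reach steady state in Euclidean Wasserstein distance. The $n$ regular agents form two equal communities of a weighted complete graph. For strong stubborn influence, Xing and Johansson bounded this time by $(7+o(1))n\log n$ interactions. We find the leading constant when the communities follow stubborn agents at opposite ends of the opinion range and intra-community weights are at least as large as inter-community weights. Let $q\to0$ be the fraction of an agent's interactions that are with regular agents, and $q_d$ the fraction that are with the other community. Suppose that $\log(q/q_d)/(q\log n)\to\gamma\in[0,\infty]$, and that $q/q_d\to\infty$ if $0<\gamma<\infty$. We prove cutoff at time $c(\gamma)n\log n$, where the explicit function $c$ rises from $1$ at $\gamma=0$ to $4/3$ at $\gamma=1/3$ and is constant afterwards. The strong-influence regime thus contains a further phase transition, across which stronger stubborn agents make convergence slower.

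## 1 Introduction

In the gossip model, randomly chosen pairs of agents average their opinions. When stubborn agents disagree, opinions fluctuate forever and only their distribution converges. The transient phase therefore ends when the law of the opinion vector is close to its stationary law. The usual way to bound this time is to drive two copies of the process by the same interactions. This synchronous coupling measures when the initial opinions are forgotten along a trajectory, but the law may settle earlier. This paper determines how much earlier, for a network with two communities.

### 1.1 Related Work

Convergence rates of gossip without stubborn agents are given in [2,3]. With stubborn agents, the process has a unique stationary distribution [4], and mean-field limits with external influence are derived in [5].

The closest work is that of Xing and Johansson [1], who describe three regimes on a two-community graph. In two of them, stubborn influence is weak and transient clusters form. In the third, stubborn influence is strong, and a synchronous coupling shows that the Wasserstein distance to stationarity is small after $O(n\log n)$ steps [1, Theorem 3 and Corollary 3]. No lower bound is given. Their later papers treat expected and time-averaged opinions on random graphs [6] and community recovery [7].

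Sharp mixing results are known for related processes. Repeated averaging on the complete graph has cutoff [8]. The paper [9] extends this to mean-field exchange models in an $\ell^1$ Wasserstein distance, and shows that allowing agents to be relabeled does not change the cutoff time there. These models have no stubborn agents. Cutoff for exclusion with reservoirs is studied in [10]. Fractal stationary opinion laws appear in [4,11].

We borrow several ideas. Following updates backward in time and hiding the rare sites that remember their initial state is the theme of information percolation [12]. Classifying contributions by their number of halvings is used in [8,9]. Comparing interaction histories with independent trees is standard in kinetic theory [13], as is computing distances between exchangeable laws by optimal relabeling [14]. We also use the classical extraction of a fair Bernoulli part from an integer variable [15].

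### 1.2 Contribution

We show how far Theorem 3 and Corollary 3 of [1] can be improved. Moment estimates first give bounds for all edge weights (Theorem 1). They match when $q\ge1/3$. In the strong-influence regime $q\to0$, they place the mixing time asymptotically between $n\log n$ and $\frac43n\log n$.

The main result (Theorem 2) closes this gap for the arrangement of stubborn agents used in the experiments of [1]. It requires intra-community weights to be at least as large as inter-community weights, and it excludes one boundary case (Assumptions 3 and 4). The process has cutoff, and every constant in $[1,4/3]$ occurs. For comparable weights, the constant changes from $1$ to $4/3$ as the ratio of stubborn to peer influence passes the order $\log n$ (Corollary 1).

This transition does not show in the decay rate of the expected states or in that of the synchronous second moment. It comes from the binary digits of stationary opinions. Above a certain scale the stationary law has large gaps, which yields a lower bound valid for every coupling. Below that scale it is regular enough for slow agents to be hidden by relabeling. To our knowledge, neither the cutoff nor this transition has been established before.

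### 1.3 Outline

Section 2 defines the model. Section 3 presents the results, Section 4 evaluates them on examples, and Section 5 concludes. The longer proofs are in the Appendix.

**Notation.** Logarithms are natural unless a base is shown, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-one vector. We write $|\cdot|$ for the size of a finite set or the length of an interval, and $p_s(k)=e^{-s}s^k/k!$. Limits are taken as $n\to\infty$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

## 2 Problem Formulation

Consider an undirected graph with edge weights $a_{ij}$, with $n$ regular agents and some stubborn agents. (The number of regular agents is written $r_0n$ in [1].) At each step, one edge is drawn independently with probability proportional to its weight. Each regular endpoint moves to the average of the two endpoint states, and stubborn agents never move. The vector of regular states satisfies
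$$X(t+1)=Q(t)X(t)+R(t)z^s,$$
where $z^s$ lists the stubborn states. The matrices $Q(t)$ are nonnegative and have spectral norm at most one.

Let $\pi$ be the stationary distribution, which is unique when the graph is connected and has a stubborn agent [4]. As in [1], let
$$d_W(\mu,\nu)=\inf\mathbb E\|X-X'\|,$$
the infimum being over couplings of $X\sim\mu$ and $X'\sim\nu$. A random vector in an argument of $d_W$ stands for its law. Define
$$t_{\rm mix}(\varepsilon)=\min\{t:\ d_W(X(t),\pi)\le\varepsilon\ \text{ for all }X(0)\in[-1,1]^n\}.$$
The process has *cutoff* if the leading term of $t_{\rm mix}(\varepsilon)$ is the same for all fixed $\varepsilon>0$.

**Problem.** Find the leading term of $t_{\rm mix}(\varepsilon)$ as a function of the edge weights.

## 3 Theoretical Analysis

### 3.1 Main Results

The first two assumptions are those of [1], with the opinion range normalized.

**Assumption 1 (Network topology).** The regular agents form communities $\mathcal V_1,\mathcal V_2$ of size $n/2$. Two regular agents are joined with weight $l_s>0$ within a community and $l_d>0$ across communities. Each regular agent has total weight $l^{(s)}>0$ to stubborn agents, and stubborn agents are not joined to each other. The weights may depend on $n$.

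**Assumption 2 (Initial condition).** Initial and stubborn states lie in $[-1,1]$.

Every regular agent has degree $d=(n/2-1)l_s+nl_d/2+l^{(s)}$. Put
$$q_s=\frac{(n/2-1)l_s}{d},\quad q_d=\frac{nl_d}{2d},\quad q=q_s+q_d,\quad \bar n=n\Big(1-\frac q2\Big),\quad \lambda_1=\frac{1-q}{2\bar n}.$$

It is convenient to work in continuous time. Give each edge a Poisson clock on $\mathbb R$ of rate $a_{ij}/d$. Each regular agent is then updated at rate one, and the total rate is $\bar n$. Let $\hat X(s)$ start from $X(0)$ at time zero, and let $\hat X^*(s)$, $s\in\mathbb R$, be the stationary process driven by the same clocks. Let $u(s)$ be the process started from $\mathbf 1$ with all stubborn states set to zero. By linearity,
$$|\hat X_i(s)-\hat X_i^*(s)|\le2u_i(s).\tag{1}$$

The first lemma transfers estimates back to discrete time and allows agents to be relabeled.

**Lemma 1.** Suppose that Assumptions 1–2 hold. Fix $\delta\in(0,1)$, and let $s\ge1$.

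(i) Let $\mathcal G$ be a group of coordinate permutations that preserves $\pi$ and the law of $X(t')$ for every $t'$. For large $n$ and $t\ge(1+\delta)\bar ns$,
$$d_W(X(t),\pi)\le2\,\mathbb E\min_{g\in\mathcal G}\|\hat X(s)-g\hat X^*(s)\|.$$

(ii) If $f$ is 1-Lipschitz and $t\le(1-\delta)\bar ns$, then
$$d_W(X(t),\pi)\ge\mathbb Ef(\hat X(s))-\mathbb Ef(\hat X^*(s))-o(1).$$

*Proof.* The updates are 1-Lipschitz, so $\Delta(t)=d_W(X(t),\pi)$ is nonincreasing. It is at most $2\sqrt n$. The number $T$ of rings in $[0,s]$ is Poisson with mean $\bar ns$. Given $T$, the pair $(\hat X(s),\hat X^*(s))$ couples the $T$-step law with $\pi$.

For (i), let $g$ be a minimizer and let $g'$ be independent and uniform on $\mathcal G$. Then $g'g$ is also uniform and independent of the processes. So, given $T$, the pair $(g'\hat X(s),g'g\hat X^*(s))$ couples the same two laws. The expected minimum is therefore at least $\mathbb E\Delta(T)\ge\Delta(t)\mathbb P\{T\le t\}\ge\Delta(t)/2$.

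For (ii), the difference of expectations is at most $\mathbb E\Delta(T)\le\Delta(t)+2\sqrt n\,\mathbb P\{T<t\}$, and the last probability is negligible. □

**Lemma 2.** Under Assumption 1, let $H(s)=\mathbb E\|u(s)\|^2$ and $\kappa=\min\{1-q,(3-q)/4\}$. For large $n$ and all $s\ge0$,
$$ne^{-(3-q)s/4}\le H(s)\le ne^{-3(1-q)s/4},\tag{2}$$
$$H(s)\le n(1+\log n)\,e^{-(1-1/\log n)\kappa s},\tag{3}$$
$$H(s)\le n\bar H(s)+s^2e^{-3(1-q)s/4},\tag{4}$$
where $\bar H(0)=1$ and $\bar H'=-\frac{3-q}4\bar H+\frac q2e^{-(1-q)s}$.

*Proof.* See Appendix A. □

**Theorem 1.** Suppose that Assumptions 1–2 hold. For every fixed $\varepsilon>0$,
$$(1-o(1))\frac{\bar n\log n}{1-q}\le t_{\rm mix}(\varepsilon)\le(1+o(1))\frac{\bar n\log n}{\kappa}.$$

*Proof.* We have $\mathbb E\{Q(t)\}\mathbf 1=(1-\lambda_1)\mathbf 1$. The means of the processes started from $\mathbf 1$ and $-\mathbf 1$ are thus $2\sqrt n(1-\lambda_1)^t$ apart, and one of the two laws is at least half that far from $\pi$. This gives the lower bound. For the upper bound, use (1), (3) and Lemma 1(i) with the trivial group and $s=(1+\delta)\kappa^{-1}\log n$. □

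**Remark 1.** The bounds agree when $q\ge1/3$. Corollary 3 of [1] concerns the case $q\to0$. There the formula of [1, Theorem 3] evaluates to $(7+o(1))n\log n$, whereas Theorem 1 leaves a constant in $[1,4/3]$.

We now turn to the exact constant in this regime. Set $\zeta_i=1$ on $\mathcal V_1$ and $\zeta_i=-1$ on $\mathcal V_2$.

**Assumption 3 (Strong, opposed stubborn agents).** Every stubborn neighbor of a regular agent $i$ has state $\zeta_i$. Moreover, $l_d\le l_s$ and $q\to0$.

**Assumption 4 (Scaling).** With $\Lambda=\log(q/q_d)$,
$$\gamma_n:=\frac{\Lambda}{q\log n}\to\gamma\in[0,\infty].$$
If $0<\gamma<\infty$, then also $l_s/l_d\to\infty$, or equivalently $\Lambda\to\infty$.

For $n\ge4$, Assumption 3 gives $q_s\ge q/3$ and $\Lambda\ge\log(3/2)$. Consequently,
$$\gamma<\infty\quad\Longrightarrow\quad 1/q=o(\log n)\ \text{ and }\ q_d=n^{-o(1)}.\tag{5}$$

We describe agent $i$ by $(1-\zeta_iX_i)/2\in[0,1]$, its normalized distance from its stubborn neighbors. The stationary law of this quantity is approximated by the value of a random tree $\mathcal T$. Each vertex $v$ independently receives one of three marks, which determines its children and its value $y_v$:

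| Mark | Probability | Children | Value $y_v$ |
|---|---|---|---|
| stubborn | $1-q$ | $v1$ | $y_{v1}/2$ |
| intra | $q_s$ | $v1,v2$ | $(y_{v1}+y_{v2})/2$ |
| cross | $q_d$ | $v1,v2$ | $(y_{v1}+1-y_{v2})/2$ |

Let $|v|$ be the level of $v$, with the root at level zero. Let $Z_k$ be the number of vertices at level $k$. The sign $\sigma(v)$ is $+1$ at the root and changes exactly on passing to the second child of a cross vertex. Unfolding the recursion gives the root value
$$Y=\sum_{v\text{ cross}}\sigma(v)2^{-|v|-1}\in[0,1].$$
The series converges absolutely almost surely, since $\mathbb EZ_k=(1+q)^k$.

The next two lemmas show that the law of $Y$ changes character at the scale $\bar R=2^{-\gamma\log n}$.

**Lemma 3 (Gaps at coarse scales).** Suppose that Assumptions 1–4 hold. Fix $0<\beta<\gamma$ and $\delta>0$. For large $n$, there is a deterministic set $\mathcal S\subset\mathbb R$ with $|\mathcal S|\le n^\delta$ such that
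$$\mathbb P\{\operatorname{dist}(Y,\mathcal S)>n^\delta2^{-\beta\log n}\}\le2n^{-2}.$$

*Proof.* See Appendix C. □

**Lemma 4 (Regularity at fine scales).** Suppose that Assumptions 1–4 hold with $\gamma<\infty$, and fix $\delta>0$. For large $n$, every interval $I\subset[0,1]$ and every $R$ with $1/n\le|I|\le R\le n^{-\delta}\bar R$ satisfy
$$\mathbb P\{\operatorname{dist}(Y,I)\le R\}\le n^\delta\frac R{|I|}\,\mathbb P\{Y\in I\}+n^{-5}.$$

*Proof.* See Appendix D. □

Define $c(0)=1$ and $c(\gamma)=4/3$ for $\gamma\in[1/3,\infty]$. For $0<\gamma<1/3$, let $c(\gamma)$ be the unique root in $(1,4/3)$ of
$$c-\gamma+\gamma\log(4\gamma/c)=1.\tag{6}$$
By the *uniform initial law* we mean that the variables $\zeta_iX_i(0)$ are independent and uniform on $(0,1)$, as in the experiments of [1].

**Theorem 2.** Suppose that Assumptions 1–4 hold. Fix $a>0$ and let $t=\lfloor an\log n\rfloor$.

(i) If $a<c(\gamma)$, then $d_W(X(t),\pi)\to\infty$ under the uniform initial law, and hence also for the worst deterministic initial state.

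(ii) If $a>c(\gamma)$, then $d_W(X(t),\pi)\to0$ uniformly over $X(0)\in[-1,1]^n$.

In particular, $t_{\rm mix}(\varepsilon)=(c(\gamma)+o(1))\,n\log n$ for every fixed $\varepsilon>0$.

*Proof.* Part (i) counts agents in the gaps given by Lemma 3. Part (ii) sorts the agents of two synchronously coupled copies, and bounds the cost of this matching by Lemma 4. See Appendix E. □

**Remark 2.** To see where (6) comes from, put
$$h(a,b)=a-b+b\log(4b/a),\qquad\psi_\gamma(a)=\min_{0\le b\le\gamma}h(a,b).$$
The minimum is attained at $b=\min\{\gamma,a/4\}$. The function $\psi_\gamma(a)$ is continuous in both variables and strictly increasing in $a$, and $\psi_\gamma(c(\gamma))=1$.

At time $s=a\log n$, about $np_s(k)$ agents have been updated only $k=b\log n$ times. Each retains a displacement of order $2^{-k}$, so together they contribute about $n^{1-h(a,b)}$ to the squared distance. If $b<\gamma$, such agents lie in gaps of the stationary law, and every coupling must pay for them. If $b>\gamma$, their displacement can be shared among many agents with nearby opinions, which is cheaper in Euclidean norm.

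**Corollary 1.** Suppose that Assumptions 1–3 hold and $l_s=O(l_d)$. For fixed $\varepsilon>0$,
$$\frac{t_{\rm mix}(\varepsilon)}{n\log n}\to\begin{cases}1&\text{if }l^{(s)}=o(nl_s\log n),\\[2pt]4/3&\text{if }l^{(s)}=\omega(nl_s\log n).\end{cases}$$

*Proof.* Here $\Lambda=\Theta(1)$ and $q=\Theta(nl_s/l^{(s)})$, so $\gamma=0$ and $\gamma=\infty$, respectively. □

### 3.2 Discussion and Extension

Table 1 collects the results.

**Table 1.** Leading term of the mixing time under Assumptions 1–2.

| Conditions | Leading term | Result |
|---|---|---|
| $q\ge1/3$ | $\bar n\log n/(1-q)$ | Theorem 1 |
| Assumptions 3–4, $\gamma=0$ | $n\log n$ | Theorem 2 |
| Assumptions 3–4, $0<\gamma<1/3$ | $c(\gamma)\,n\log n$ | Theorem 2 |
| Assumptions 3–4, $\gamma\ge1/3$ | $\frac43n\log n$ | Theorem 2 |

Theorems 1 and 2 show that $4/3$ is the smallest constant valid throughout the regime of [1, Corollary 3]. Whenever $q\to0$, the expected states relax at continuous-time rate $1/2+o(1)$, and $H$ decays at rate $3/4+o(1)$ by (2). Neither rate depends on $\gamma$.

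Some cases remain open. Assumption 4 excludes the window where $l_s/l_d$ is bounded and $q=\Theta(1/\log n)$. We also do not determine the constant for fixed $q\in(0,1/3)$, or for $q\to0$ with $l_d>l_s$ or with other arrangements of stubborn agents. In these cases only Theorem 1 applies.

## 4 Numerical Examples

The following examples evaluate the asymptotic formulas. They are not simulations.

First take weights of the form used in [1]:
$$l_s=\frac{(\log n)^{\beta_1}}n,\qquad l_d=\frac{(\log n)^{\beta_2}}n,\qquad l^{(s)}=\Theta\big((\log n)^{\beta_3}\big),\qquad\beta_2\le\beta_1<\beta_3.$$
Then $\gamma_n=\Theta(\Lambda(\log n)^{\beta_3-\beta_1-1})$, with $\log(3/2)\le\Lambda=O(\log\log n)$. The constant is $1$ if $\beta_3<\beta_1+1$ and $4/3$ if $\beta_3>\beta_1+1$. The scaling of [1, Fig. 2(d)] has exponents $(1,1,3)$ and lies in the slow phase.

Next take $l^{(s)}=\frac12nl_s\sqrt{\log n}$ and $l_d=l_se^{-\gamma\sqrt{\log n}}$ with $\gamma>0$. Then $\gamma_n\to\gamma$, so every intermediate constant is attained. Solving (6) gives the following rounded values.

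| $\gamma$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|---|
| $c(\gamma)$ | 1.043 | 1.137 | 1.211 | 1.297 | 1.331 |

## 5 Conclusion

Under Assumptions 1–4, two-community gossip has Wasserstein cutoff at $c(\gamma)n\log n$. The constant is set by the scale at which the stationary law stops having large gaps. The excluded boundary case and the width of the cutoff window are natural next questions.

## Appendix A. Proof of Lemma 2

Let $m_k=\sum_{i\in\mathcal V_k}u_i$, and define
$$F=\frac2n\mathbb E(m_1^2+m_2^2),\qquad\mathcal D=\mathbb E\sum_{\{i,j\}}\frac{a_{ij}}d(u_i-u_j)^2,$$
where the sum is over pairs of regular agents. The difference $H-F$ is the second moment of the component of $u$ that sums to zero in each community. On this subspace the Laplacian of the rates $a_{ij}/d$ has eigenvalue $n(l_s+l_d)/(2d)\ge q$. Together with $u\ge0$, this gives
$$0\le q(H-F)\le\mathcal D\le qH.$$

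The update rule yields
$$H'=-\tfrac34(1-q)H-\tfrac12\mathcal D,\qquad F'\le-(1-q)F+\frac{1-q}{2n}H+\frac{\mathcal D}n.\tag{7}$$
The first two terms in the bound for $F'$ come from stubborn updates. A cross update with $i\in\mathcal V_1$ and $j\in\mathcal V_2$ changes $m_1^2+m_2^2$ by $(u_j-u_i)(m_1-m_2)+(u_j-u_i)^2/2$. Summed against the rates, the first part equals $-q_d(m_1-m_2)^2\le0$, and the second gives the last term of (7). The bounds (2) follow from the equation for $H'$.

Put $\theta=1/\log n$ and $V=F+\theta H=(1+\theta)F+\theta(H-F)$. For large $n$ we have $1/n\le\theta^2/2$, and (7) gives
$$V'\le-(1-q)F-(1-\theta)\theta\,\tfrac{3-q}4(H-F)\le-(1-\theta)\kappa V.$$
Since $H\le V/\theta$ and $V(0)=(1+\theta)n$, this proves (3).

Finally, $F'\le-(1-q)F+H/n$, so (2) gives $F\le ne^{-(1-q)s}+se^{-3(1-q)s/4}$. Substituting in $H'\le-\frac{3-q}4H+\frac q2F$ and integrating proves (4). □

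## Appendix B. Trees and Interaction Histories

Assumptions 1–3 hold from now on. Put $L=\lceil5\log_2n\rceil$.

**Values.** If the vertices at level $k$ have any values $y_v\in[0,1]$, the recursion gives the root value
$$Y^{[k]}+2^{-k}\sum_{|v|=k}\sigma(v)y_v,\qquad Y^{[k]}=\sum_{v\text{ cross},\,|v|<k}\sigma(v)2^{-|v|-1}.\tag{8}$$
The *line* of $v$ is the sequence $v,v1,v11,\dots$. Expanding along the line of the root gives
$$Y=\sum_{j\ge1}2^{-j}\xi_j.\tag{9}$$
The $\xi_j$ are i.i.d. and equal $0$, $Y'$ or $1-Y'$ with probabilities $1-q$, $q_s$ and $q_d$, where $Y'$ is a copy of $Y$. The series defining $Y$ also gives $\mathbb EY\le q_d/(1-q)$.

**Size.** The sequence $Z_k$ is nondecreasing. It is dominated by a Yule process of rate $-\log(1-q)$, whose size at time $k$ is geometric with parameter $(1-q)^k$. Thus, for integers $z$,
$$\mathbb P\{Z_k>z\}\le\exp(-z(1-q)^k).\tag{10}$$
Since $q\to0$, the probability $\mathbb P\{Z_L>n^\delta\}$ is negligible for every fixed $\delta>0$.

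**Lifetimes.** Give the vertices independent unit exponential lifetimes, independent of the marks. Children are born when their parent dies. Fix $s$. Let $U$ be the sum of $2^{-|v|}$ over the vertices alive at time $s$, and let $K$ be their least level. No alive vertex descends from another, so Kraft's inequality gives
$$U\le Z_k2^{-k}\quad\text{for every }k\le K.\tag{11}$$
Given the marks, a vertex at level $k$ is alive with probability $p_s(k)$. Hence, for $k\le L$, $W\ge1$ and any event $\mathcal B$ determined by the marks,
$$\mathbb P\{K=k,\ Z_L\le W,\ \mathcal B\}\le Wp_s(k)\,\mathbb P\{\mathcal B\}.\tag{12}$$
Conditioning on the mark and lifetime of the root gives $\mathbb EU=e^{-(1-q)s/2}$, and then $\mathbb EU^2=\bar H(s)$. Using $(\mathbb EU)^2\le\mathbb EU^2$ in the equation for $\bar H$, we get $\bar H(s)\le e^{-3(1-q)s/4}$.

**Histories.** The history of agent $i$ is the marked tree with root $(i,s)$ built as follows. For a vertex $(j,\tau)$, find the last ring before $\tau$ on an edge at $j$, say at time $\tau'$. The lifetime of the vertex is $\tau-\tau'$, and its mark is the type of that edge. Its first child is $(j,\tau')$. If the other endpoint $j'$ is regular, its second child is $(j',\tau')$.

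Write
$$Y_i=\frac{1-\zeta_i\hat X_i(s)}2,\qquad Y_i^*=\frac{1-\zeta_i\hat X_i^*(s)}2,\qquad u_i=u_i(s).$$
Then $Y_i^*$ has the form (8) for the history of $i$, and $u_i$ is the quantity $U$ of that history.

**Lemma 5.** Fix $\delta\in(0,1/10)$, put $W=n^\delta$, and let $G$ be a set of $M\le n^{3/4}$ regular agents. The clocks can be coupled with independent copies $\mathcal T_i$ of $\mathcal T$, $i\in G$, with associated variables $\tilde Y_i,U_i,K_i$, and with a random set of *faithful* agents, so that the following hold for large $n$. Let $\mathcal A$ be the event that every copy has $Z_L\le W$.

(i) If $i$ is faithful, then $\mathcal A$ holds, $|Y_i^*-\tilde Y_i|\le n^{-4}$, and $|u_i-U_i|\le n^{-4}$.

(ii) Given the copies, on $\mathcal A$, each agent is unfaithful with probability at most $\theta:=6MW^2/n$. For each $S\subset G$, at least half of $S$ is unfaithful with conditional probability at most $e^{-|S|/8}$.

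*Proof.* Build the histories at levels less than $L$, one vertex at a time and parents first, with one modification. Wherever an edge and time interval has been read by an earlier vertex, the current vertex reads a fresh independent Poisson clock instead. By the strong Markov property, what each vertex reads is Poisson and independent of everything read before. Completing the trees independently from level $L$ on, we obtain independent copies of $\mathcal T$.

Each vertex also carries an agent label. A label is *produced* at each root and at each second child up to level $L$. Given the unlabeled trees, a second child draws its label uniformly from the appropriate community, excluding its parent's label. So each value has probability at most $3/n$. Call $i$ faithful if $\mathcal A$ holds and every label of $\mathcal T_i$ is produced only once in the whole forest.

Consider a vertex $(j,\tau)$ of a faithful tree at a level less than $L$, and suppose that it stops at time $\tau'$. The vertices labeled $j$ form one line and read disjoint time intervals. If the stopping ring has a regular partner $j'$, no earlier vertex has label $j'$. The stopping ring therefore comes from a true clock.

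Suppose that this vertex missed a true ring at $j$ in $(\tau',\tau)$. That ring was read earlier by a vertex with another label, which stopped there and produced $j$ a second time. This is impossible. So the faithful tree and the true history have the same marks and lifetimes at levels less than $L$. By (8) and Kraft's inequality, both differences in (i) are at most $Z_L2^{-L}\le n^{-4}$.

For (ii), note that on $\mathcal A$ each tree produces at most $W$ labels. Reveal the root labels, and then the draws one at a time, parents first. Call a draw *harmful* if it repeats a label, and either the draw or an earlier production of that label belongs to a tree of $S$.

There are at most $|S|W$ draws in trees of $S$, each harmful with conditional probability at most $3MW/n$. There are at most $MW$ other draws, each harmful with conditional probability at most $3|S|W/n$. The number $N$ of harmful draws thus satisfies $\mathbb EN\le\theta|S|$ and $\mathbb Ee^N\le e^{2\theta|S|}$. At most $2N$ agents of $S$ are unfaithful. Since $\theta\to0$, Markov's inequality proves both claims. □

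## Appendix C. Proof of Lemma 3

Let $m=\lceil\beta\log n\rceil$ and $z=\lceil2(1-q)^{-m}\log n\rceil=n^{o(1)}$. By (10), $\mathbb P\{Z_m>z\}\le n^{-2}$. Since $q\log n=\Lambda/\gamma_n$,
$$q_d(1-q)^{-m}\log n=\frac\Lambda{\gamma_n}\exp\Big\{-\Big(1-\frac{\beta+o(1)}{\gamma_n}\Big)\Lambda\Big\}.$$
This tends to zero, because $\beta<\gamma$ and either $\gamma_n\to\infty$ or $\Lambda\to\infty$. Hence $zq_d\to0$.

Fix $\eta\in(0,1)$ and reveal the marks level by level. On $\{Z_m\le z\}$, there are at most $zm$ vertices at levels less than $m$. The probability that $Z_m\le z$ and at least $\eta m$ of these vertices are cross is at most
$$\mathbb P\{\operatorname{Bin}(zm,q_d)\ge\eta m\}\le(ezq_d/\eta)^{\eta m},$$
which is negligible.

Let $\mathcal S$ consist of all sums of at most $\eta m$ terms from $\{\pm2^{-j}:1\le j\le m\}$, with repetitions allowed. Then
$$|\mathcal S|\le\binom{2m+\lfloor\eta m\rfloor}{\lfloor\eta m\rfloor}\le(3e/\eta)^{\eta m}\le n^\delta$$
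for small $\eta$. Outside the two exceptional events, $Y^{[m]}\in\mathcal S$ and $|Y-Y^{[m]}|\le z2^{-m}$. □

## Appendix D. Proof of Lemma 4

Steps 1–3 prove a lower bound near zero: for every fixed $\eta\in(0,1)$ and large $n$,
$$\mathbb P\{Y\in I\}\ge n^{-\eta}\frac{|I|}R\quad\text{whenever }I\subset[0,R],\ \ |I|\ge\frac1n,\ \ R\le n^{-\eta}\bar R.\tag{13}$$
Step 4 extends it to other locations.

**Step 1 (Sums of independent copies).** Let $\Sigma_z$ be a sum of $z$ independent copies of $Y$. We claim that there are $A\ge2$ and $c_1>0$, depending only on $\eta$, such that for large $n$,
$$\mathbb P\{\Sigma_z\in J\}\ge c_1|J|^{1+\eta/2}\tag{14}$$
for all intervals $J\subset[1,4]$ and all $z$ with $\lambda:=zq_d\in[A,3A]$.

Put $\alpha_k=\min\{p_A(k),p_A(k+1)\}$ and $\alpha_{-1}=0$. By unimodality, $\sum_k\alpha_k=1-\max_kp_A(k)$. Choose $A$ so that this sum is at least $2^{-\eta/4}$. Since $(\alpha_{k-1}+\alpha_k)/2\le p_A(k)$, we have, as measures,
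$$\operatorname{Poisson}(\lambda)\ge2^{-\eta/4}\operatorname{Law}(\chi+V).$$
Here $\chi$ is a fair bit independent of $V$. The variable $V$ is the sum of a variable with law proportional to $(\alpha_k)$ and an independent $\operatorname{Poisson}(\lambda-A)$ variable. In particular, $\mathbb EV\le4A$ and $\mathbb P\{V=k\}\ge\alpha_ke^{-2A}$.

For an integer $B\ge2$, let $T^\circ=\sum_{j=1}^B2^{B-j}N_j$, where the $N_j$ are independent $\operatorname{Poisson}(\lambda)$ variables. The $B$ fair bits form a uniform integer in $[0,2^B)$. So, for each integer $\nu$ with $x:=\nu2^{-B}\in[1/2,4]$,
$$\mathbb P\{T^\circ=\nu\}\ge2^{-(1+\eta/4)B}\,\mathbb P\Big\{x-1<\sum_{j=1}^B2^{-j}V_j\le x\Big\}.$$
The last event occurs if $V_1=\lfloor2x\rfloor-1$ and $\sum_{j\ge2}2^{-j}V_j\le1/2$. Its probability is bounded below in terms of $A$ alone: require a fixed number of terms to vanish, and apply Markov's inequality to the rest. We can therefore fix $B$ so that $\mathbb P\{T^\circ=\nu\}\ge2\cdot2^{-(1+\eta/2)B}$ for all such $\nu$ and $\lambda$.

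By (9), $\Sigma_z=\sum_j2^{-j}D_j$, where the $D_j$ are i.i.d. sums of $z$ copies of $\xi_1$. The $L^1$ distance between $D_j$ and its number of cross marks is at most $zq\,\mathbb EY=O(q)$. That number is $\operatorname{Bin}(z,q_d)$, which is within $zq_d^2=o(1)$ of $\operatorname{Poisson}(\lambda)$ in total variation. Hence $T=\sum_{j\le B}2^{B-j}D_j$ can be coupled to lie within $1/2$ of $T^\circ$ with probability $1-o(1)$, uniformly in $\lambda$. Taking $\nu=\lfloor2^By\rfloor-2$ gives
$$\mathbb P\{2^By-T\in[1,4]\}\ge2^{-(1+\eta/2)B}\quad\text{for all }y\in[1,4].$$

Now $\Sigma_z-y=2^{-B}(\Sigma_z'-y')$, where $y'=2^By-T$ and $\Sigma_z'$ is a copy of $\Sigma_z$ independent of $T$. Also $\mathbb E\Sigma_z\le4A$, so $\mathbb P\{\Sigma_z\le8A\}\ge1/2$. Iterating $m$ times yields
$$\mathbb P\{|\Sigma_z-y|\le8A2^{-Bm}\}\ge\tfrac12\,2^{-(1+\eta/2)Bm}.$$
Take $y$ to be the midpoint of $J$, and $m$ least with $8A2^{-Bm}<|J|/2$. This proves (14).

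**Step 2 (Growing enough branches).** We claim that there is a deterministic level $\ell\le(\gamma+o(1))\log n$ such that
$$\mathbb P\{\text{no cross vertex at levels}<\ell,\ \ q_dZ_\ell\in[A,3A]\}\ge n^{-o(1)}.\tag{15}$$
Let $\mathbb P'$ be the law of the tree with only stubborn and intra marks and with branching probability $p=q_s/(1-q_d)\in[q/3,q]$. The probability in (15) equals
$$\mathbb E'\big[(1-q_d)^{Z_0+\dots+Z_{\ell-1}};\ q_dZ_\ell\in[A,3A]\big].$$

Put $m_0=\lceil1/q\rceil$. Under $\mathbb P'$, the event that $Z_j=j+1$ for all $j<m_0$ has probability
$$\prod_{i=1}^{m_0-1}ip(1-p)^{i-1}\ge(m_0-1)!\,(q/3)^{m_0-1}(1-q)^{m_0^2}\ge e^{-O(1/q)}.$$
Condition on this event. Let $m_1$ be least with $\mu:=m_0(1+p)^{m_1}\ge2A/q_d$, and put $\ell=m_0-1+m_1$. Then $q_d\mu\to2A$, and $Z_\ell$ has mean $\mu$ and variance at most $\mu^2/m_0$. Also
$$q_d\,\mathbb E'\sum_{j<\ell}Z_j\le q_d(m_0^2+\mu/p)=O(1/q).$$
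By the Chebyshev and Markov inequalities, with conditional probability at least $1/3$ we have both $q_dZ_\ell\in[A,3A]$ and $q_d\sum_{j<\ell}Z_j=O(1/q)$. So the probability in (15) is at least $e^{-O(1/q)}$, which is $n^{-o(1)}$ by (5).

Finally, $p\ge q_s=q(1-e^{-\Lambda})$ and $\Lambda/(1-e^{-\Lambda})\le\Lambda+1$. Therefore
$$\ell\le(1+o(1))\Lambda/q+O(1/q)=(\gamma+o(1))\log n.$$

**Step 3 (Proof of (13)).** Let $y_1$ be the right endpoint of $I$, and choose $j$ with $2^jy_1\in(2,4]$. For large $n$ we have $\ell\le j\le\log_2(4n)$. Multiplying the upper half of $I$ by $2^j$ gives an interval $J\subset[1,4]$ with $|J|\ge|I|/R\ge1/n$.

Require the first $j-\ell$ marks to be stubborn, and the remaining tree to satisfy the event in (15). This has probability at least $n^{-o(1)}$. Given these marks, $Y$ has the law of $2^{-j}\Sigma_z$ for some $z$ with $zq_d\in[A,3A]$. By (14), $\mathbb P\{Y\in I\}\ge n^{-\eta/2-o(1)}|I|/R$, which proves (13).

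**Step 4 (Changing one mark).** We may assume $\delta<1$. Let $\eta=\delta/4$ and $w=\lceil\eta\log_2n\rceil$, so that $q^w$ is negligible. Let $I$ and $R$ be as in the lemma, and let $y_0$ be the left endpoint of $I$. Choose the integer $k$ with
$$R':=2^{-k}\in[2^{w+2}R,\,2^{w+3}R).$$
For large $n$, we have $0\le k\le L$, $R'\le16n^\eta R$ and $2^{w+1}R'\le n^{-\eta}\bar R$.

If $y_0\le n^\eta R'$, then $I\subset[0,17n^{2\eta}R]$. By (13), the right side of the lemma is then at least one. So assume $y_0>n^\eta R'$.

We first bound the mass to the left of $I$. For $j\le w$, write $Y=V_j+2^{-j}\xi_j$ by (9), with $V_j$ independent of $\xi_j$. With probability $q_s$, the variable $\xi_j$ is a copy of $Y$. If $V_j\in[y_0-R',y_0]$, then $2^j(I-V_j)\subset[0,2^{j+1}R']$. Thus (13) gives
$$\mathbb P\{Y\in I\}\ge q_sn^{-\eta}\frac{|I|}{2R'}\,\mathbb P\{V_j\in[y_0-R',y_0]\}.$$
Except with probability $q^w$, one of the first $w$ marks on the root line is stubborn, and then $Y=V_j$ for some $j\le w$. Summing over $j$ and using (5),
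$$\mathbb P\{Y\in[y_0-R',y_0]\}\le n^{2\eta+o(1)}\frac R{|I|}\,\mathbb P\{Y\in I\}+q^w.\tag{16}$$

We next bound the mass to the right of $y_0$. Let $\mathcal B$ be the event that level $k$ has a vertex of sign $-1$. If $Y\ge y_0$ and $Z_k\le n^\eta$, then (8) forces a cross vertex at a level less than $k$, so $\mathcal B$ holds.

On $\mathcal B$, expand along the line of the first such vertex. For $j\le w$ this gives $Y=V_j'-2^{-k-j}\xi_j'$. Given the marks at levels less than $k$, the variable $\xi_j'$ is a copy of $\xi_1$ independent of $V_j'$. With probability at least $q_d/2$ we have $\xi_j'\ge1/2$, and then $2^{-k-j}\xi_j'\in[2R,R']$. Hence
$$\mathbb P\{Y\in[y_0-R',y_0]\}\ge\frac{q_d}2\,\mathbb P\{\mathcal B,\ V_j'\in[y_0,y_0+2R]\}.$$
Summing over $j$ as before,
$$\mathbb P\{Y\in[y_0,y_0+2R]\}\le\frac{2w}{q_d}\,\mathbb P\{Y\in[y_0-R',y_0]\}+q^w+\mathbb P\{Z_k>n^\eta\}.\tag{17}$$

The event $\operatorname{dist}(Y,I)\le R$ implies $Y\in[y_0-R',y_0+2R]$. Since $2w/q_d=n^{o(1)}$ by (5), the lemma follows from (10), (16) and (17). □

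## Appendix E. Proof of Theorem 2

Since $\bar n/n\to1$ and the inequalities on $a$ are strict, Lemma 1 lets us work at continuous time $s=a\log n$. Stirling's formula gives, for $k=O(\log n)$,
$$4^{-k}p_s(k)=n^{-h(a,\,k/\log n)+o(1)}.\tag{18}$$

### Proof of (i)

First let $\gamma=0$, so that $a<1$. Put $\lambda_2=(1-q+2q_d)/(2\bar n)$. We have $\mathbb E\{Q(t)\}\zeta=(1-\lambda_2)\zeta$ and $\mathbb E\{R(t)\}z^s=\lambda_1\zeta$. The stationary mean is thus $(\lambda_1/\lambda_2)\zeta$, and the initial mean is $\zeta/2$. Comparing means,
$$d_W(X(t),\pi)\ge|\lambda_1/\lambda_2-1/2|\sqrt n\,(1-\lambda_2)^t=n^{(1-a)/2+o(1)}\to\infty.$$

Now let $\gamma>0$. Since $\psi_\gamma(a)<1$, we can choose $0<b<\beta<\gamma$ with $b<1/3$ and $h(a,b)<1$. Choose $\delta\in(0,1/10)$ with
$$2\delta<\min\{1-h(a,b),\ (\beta-b)\log2\}.$$
Take $\mathcal S$ from Lemma 3, and set $k=\lfloor b\log n\rfloor$ and $\rho=2^{-k}n^{-\delta}/16$. Define
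$$\phi(y)=\min\{\rho,(\operatorname{dist}(y,\mathcal S)-\rho)_+\},\qquad f(x)=\Big[\sum_i\phi\Big(\frac{1-\zeta_ix_i}2\Big)^2\Big]^{1/2}.$$
The function $f$ is 1-Lipschitz.

For large $n$ we have $n^\delta2^{-\beta\log n}+n^{-4}\le\rho$. Lemma 3 and Lemma 5 with $M=1$ then give $\mathbb P\{\phi(Y_i^*)\ne0\}=O(n^{2\delta-1})$. Therefore
$$\mathbb Ef(\hat X^*(s))^2=O(\rho^2n^{2\delta})\to0.$$

Call agent $i$ *late* if, during $[0,s]$, it has exactly $k$ stubborn interactions and no others, and if $\operatorname{dist}(Y_i,\mathcal S)\ge2\rho$. Given the first condition, $Y_i$ is uniform on $(0,2^{-k-1})$. The $2\rho$-neighborhood of $\mathcal S$ covers at most half of this interval. So the probability $p$ of being late satisfies $p\ge\frac12(1-q)^kp_s(k)$.

Two regular agents share only one clock, so both are late with probability $p^2e^{sa_{ij}/d}\le2p^2$. By (18),
$$\rho^2np\ge n^{1-h(a,b)-2\delta-o(1)}\to\infty.$$
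In particular $np\ge1$, and the number $N$ of late agents satisfies $\mathbb EN^2\le3(np)^2$. The Paley–Zygmund inequality gives $\mathbb P\{N\ge np/2\}\ge1/12$. Hence
$$\mathbb Ef(\hat X(s))\ge\frac\rho{12}\sqrt{np/2}\to\infty,$$
and Lemma 1(ii) applies. The statement about deterministic initial states follows from the convexity of $d_W$. □

### Proof of (ii)

For $\gamma\ge1/3$, the claim follows from Theorem 1. Let $\gamma<1/3$. Since $a>c(\gamma)\ge1$, we can choose $\delta\in(0,1/10)$ with
$$8\delta<a-1,\qquad\psi_{\gamma+5\delta}(a)>1+3\delta.\tag{19}$$
Set
$$M=\lfloor n^{3/4}\rfloor,\qquad W=n^\delta,\qquad r=1/\lceil n^{1/2+\delta}\rceil,\qquad R_k=2W2^{-k},$$
and let $\mathcal K=\{k\ge0:r\le R_k\le n^{-2\delta}\bar R\}$. Every $k\in\mathcal K$ is at most $L$. All estimates below are uniform in the initial state.

**Step 1 (Exchangeable groups).** Sort each community by initial state and cut it into consecutive groups of size $M$. Fewer than $2M$ agents are left over. In each group, replace all initial states by their minimum. The ranges of the groups in one community sum to at most $2$, so the change has squared norm at most $8M$.

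For every vector $v$ we have $\mathbb E\|Q(t)v\|^2\le(1-3\lambda_1/2)\|v\|^2$. After at least $\bar ns$ steps, the replacement therefore changes the law by at most $(8Me^{-3(1-q)s/4})^{1/2}=o(1)$ in $d_W$.

We may thus assume that the initial state is constant on each group. Permutations within groups then satisfy the hypothesis of Lemma 1(i). It suffices to find such a random permutation $g$ with
$$\mathbb E\sum_i(Y_i-Y^*_{g(i)})^2\to0.\tag{20}$$
We let $g$ fix the leftover agents. By (1), (2) and symmetry, they contribute at most $2MH(s)/n=o(1)$.

**Step 2 (Agents with small total displacement).** Fix a group $G$ and apply Lemma 5. Divide $(0,1]$ into *cells* $((j-1)r,jr]$. For a cell $I$, put $m_I=M\,\mathbb P\{Y\in I\}$, and call $I$ *light* if $m_I<n^\delta$. Call $i\in G$ a *mover* if it is faithful, $K_i\in\mathcal K$, and no light cell lies within distance $R_{K_i}$ of $\tilde Y_i$. We claim that
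$$\mathbb E[u_i^2;\ i\text{ is not a mover}]=o(1/n).\tag{21}$$

We first prove this with $U_i$ in place of $u_i$. The complement of $\mathcal A$ has negligible probability. On $\mathcal A$ there are four cases.

- *The agent is unfaithful.* By Lemma 5(ii), the contribution is at most $\theta\bar H(s)\le n^{2\delta-1/4-3a/4+o(1)}$.
- *$R_{K_i}<r$.* Then $U_i\le r$ by (11), and the contribution is at most $r^2$.
- *$R_{K_i}>n^{-2\delta}\bar R$.* Then $K_i\le(\gamma+5\delta)\log n$. By (11), (12) and (18), the contribution is at most $n^{3\delta-\psi_{\gamma+5\delta}(a)+o(1)}$.
- *$K_i=k\in\mathcal K$ and a light cell is within distance $R_k$.* Take a maximal family of light cells whose left endpoints are more than $R_k$ apart. It has at most $2/R_k$ members, and $\tilde Y_i$ is within $2R_k$ of one of them. By Lemma 4, the probability that $Y$ is within $2R_k$ of a member is at most
$$\frac2{R_k}\Big(n^\delta\,\frac{2R_k}r\,\frac{n^\delta}M+n^{-5}\Big)=O(n^{3\delta-1/4}).$$
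Use (11), (12) and $\sum_k4^{-k}p_s(k)=n^{-3a/4}$. The total contribution is $O(n^{6\delta-1/4-3a/4})$.

By (19), each contribution is $o(1/n)$.

To return to $u_i$, note that (4) and symmetry give $\mathbb Eu_i^2\le\mathbb EU_i^2+o(1/n)$. For a mover, Lemma 5(i) gives $u_i^2\ge U_i^2-2n^{-4}$. Subtracting the contributions of the event that $i$ is a mover proves (21).

**Step 3 (Few movers can reach a cell).** For a cell $I$ that is not light, let $C_I$ be the number of faithful agents with $\tilde Y_i\in I$. Let $N_I$ be the number of $i\in G$ whose tree satisfies $Z_L\le W$, $K_i\in\mathcal K$ and $\operatorname{dist}(\tilde Y_i,I)\le R_{K_i}$.

The number of $i\in G$ with $\tilde Y_i\in I$ is binomial with mean $m_I\ge n^\delta$. By Chernoff's bound and Lemma 5(ii), $C_I\ge m_I/4$ except with negligible probability.

The variable $N_I$ is also binomial. By (12), Lemma 4 and $\sum_k2^{-k}p_s(k)=n^{-a/2}$,
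$$\mathbb EN_I\le\sum_{k\in\mathcal K}Wp_s(k)\Big(n^\delta\frac{R_k}r\,m_I+Mn^{-5}\Big)\le O\big(n^{4\delta-(a-1)/2}\big)\,m_I+o(1).$$
By (19), this is $o(m_I)$. Chernoff's bound and a union bound now show that, except with negligible probability,
$$N_I<m_I/4\le C_I\quad\text{for every cell }I\text{ that is not light}.\tag{22}$$

**Step 4 (Sorting).** Assume (22). For each faithful agent put $y_i=\tilde Y_i$. Put $y_i'=Y_i$ if $i$ is a mover, and $y_i'=y_i$ otherwise. For a mover, (1), (11) and Lemma 5(i) give
$$|y_i'-y_i|\le U_i+2n^{-4}\le R_{K_i}.$$
We claim that the increasing rearrangements satisfy $|y'_{(j)}-y_{(j)}|\le2r$ for all $j$.

Suppose that $y'_{(j)}>y_{(j)}+2r$. Then there is a cell $I=(x-r,x]$ with $y_{(j)}\le x-r$ and $x<y'_{(j)}$. At least $j+C_I$ of the $y_i$ are at most $x$, where $C_I$ again counts the faithful agents with $y_i\in I$. At most $j-1$ of the $y_i'$ are at most $x$. So at least $C_I+1$ agents satisfy $y_i\le x<y_i'$.

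Each of these agents is a mover with $\operatorname{dist}(\tilde Y_i,I)\le R_{K_i}$. By the definition of a mover, $I$ is not light. Also $N_I>C_I$, which contradicts (22).

If $y'_{(j)}<y_{(j)}-2r$, choose a cell $I=(x,x+r]$ with $y'_{(j)}\le x$ and $x+r<y_{(j)}$. At least $C_I+1$ agents then satisfy $y_i'\le x<y_i$, which gives the same contradiction.

Let $g$ match the two lists by rank and fix the unfaithful agents. By Lemma 5(i), a mover satisfies $|Y_i-Y^*_{g(i)}|\le3r$, and every other agent of $G$ satisfies $|Y_i-Y^*_{g(i)}|\le u_i+3r$. If (22) fails, let $g$ be the identity on $G$. By (21),
$$\mathbb E\sum_{i\in G}(Y_i-Y^*_{g(i)})^2\le18Mr^2+o(M/n)=o(M/n).$$
Summing over the at most $n/M$ groups proves (20). □
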